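# An Exact Criterion and Dimension-Free Bounds for Dequantizing Quantum Kernels via Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can random Fourier features (RFF) match the true risk of a quantum kernel method? Sahebi et al. gave sufficient conditions based on concentration and alignment of the kernel's Fourier transform. We replace them with one weaker condition. On the full input domain it is both necessary and sufficient, for regression and for support vector machines. We then prove that it holds for every constant-depth encoding whose kernel decays with distance or whose inputs have bounded diameter. For these kernels, the numbers of features and training points are independent of the input dimension, and the frequencies can be sampled classically in polynomial time. The earlier conditions can fail exponentially on this class. Finally, we show that the sampler must depend on the data, and that general constant-depth kernels need $\exp(\Theta(\sqrt d))$ features in the worst case at small constant error.

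## I. Introduction

Quantum kernels (QKs) and quantum neural networks (QNNs) with Hamiltonian encodings are trigonometric polynomials in their inputs [2]. They typically contain exponentially many frequencies. The RFF method [3,4] samples a few frequencies and trains a linear model on them. If polynomially many suffice to match the quantum model, that model is *dequantized*.

This approach was developed for QNN regression in Refs. [5,6]. Sahebi, Barthe, Suzuki, Holmes and Grossi [1] extended it to QK regression and to support vector machines (SVMs). Their conditions are only sufficient, and their sampling distributions are defined through a Fourier transform of exponential size. They ask for necessary conditions, and whether a suitable distribution can be obtained without computing that transform.

We answer the first question with an exact criterion. We answer the second for a class of constant-depth circuits with arbitrary connectivity, on which the conditions of Ref. [1] need not hold. Both results use the same sampling scheme: draw an unlabeled input, then draw a frequency adapted to the kernel around that input. Table I compares the results, and App. A discusses other related work.

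**Table I. Summary of results.**

| Setting | Ref. [1] | This work |
|---|---|---|
| QK regression and SVM | Separate sufficient conditions | One exact criterion (Thm. III.2, Cor. III.3) |
| QNN regression and SVM | Sufficient conditions | Exact criterion (Cor. III.3) |
| Localized shallow QKs | Bounds can be $e^{\Omega(d)}$ (Prop. IV.1) | Bounds independent of $d$ (Thm. III.5) |
| Frequency sampling | Left open | Polynomial time for localized shallow QKs |

## II. Preliminaries

We write $[d]=\{1,\dots,d\}$. For $t\in\mathbb R^d$ and $T\subseteq[d]$, the vector $t_T$ equals $t$ on $T$ and is zero elsewhere. Inputs lie in a Borel set $\mathcal X\subseteq\mathbb R^d$.

### A. Classical Framework

*Supervised Learning.* A task is a distribution of pairs $(x,y)$, with input marginal $\mu$ on $\mathcal X$. In regression, $|y|\le1$ and the loss is $(f(x)-y)^2$. In SVM classification, $y=\pm1$ and the loss is $\max\{0,1-yf(x)\}$. The true risk $\mathcal R[f]$ is the expected loss.

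*Kernels.* Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$. Our benchmark is
$$\mathcal R_B=\min_{\|f\|_k\le B}\mathcal R[f].$$
We call $k_x=k(x,\cdot)$ a *section* of the kernel.

*Random Fourier Features.* We use the procedure of Ref. [4]. For the hinge loss, it is Algorithm 1 of Ref. [1] with zero ridge penalty.

> **Algorithm 1: RFF learning**
>
> **Input:** $m$ training points, a distribution $p$, an integer $D$ and a search radius $\Gamma$.
>
> 1. Sample $\omega_1,\dots,\omega_D$ independently from $p$.
> 2. Return an empirical risk minimizer $f_{\rm RFF}$ among the functions
> $$\sum_{l=1}^D\big[\beta_l\cos(\omega_l\cdot x)+\beta'_l\sin(\omega_l\cdot x)\big],\qquad |\beta_l|,|\beta'_l|\le\Gamma/D.$$

### B. Quantum Framework

*Quantum Kernels.* Each gate of the encoding circuit $U(x)$ is either fixed or of the form $e^{ix_jH}$ with $H$ Hermitian. Let $\Omega_j$ consist of all sums, over the gates encoding $x_j$, of one eigenvalue difference per gate. This set is finite and symmetric, and it contains $0$. With $\Omega=\Omega_1\times\dots\times\Omega_d$, the fidelity kernel is
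$$k(x,x')=|\langle0|U(x)^\dagger U(x')|0\rangle|^2=\sum_{\omega,\nu\in\Omega}F_{\omega\nu}e^{i(\omega\cdot x-\nu\cdot x')},$$
where $F$ is positive semidefinite [1, Lem. III.1]. Note that $\|k_x\|_k^2=k(x,x)=1$.

Let $\mathcal T$ be the space of real functions $g(x)=\sum_{\omega\in\Omega}\hat g(\omega)e^{i\omega\cdot x}$. The *Fourier sum* of $g$ is $\|g\|_A=\sum_\omega|\hat g(\omega)|$.

We call $\mathcal X$ *full* if it carries a probability measure $\mu_0$ under which the functions $e^{i\omega\cdot x}$, $\omega\in\Omega$, are orthonormal. For integer frequencies, $[0,2\pi)^d$ is full. The space $\mathbb R^d$ is always full: take a product of Fejér densities whose Fourier transform has sufficiently small support.

*Quantum Neural Networks.* A QNN with such an encoding and an observable of norm at most one defines a class $\mathcal Q\subseteq\mathcal T$ of functions bounded by one.

**Definition II.1 (RFF dequantization).** A family of QKs indexed by $d$ is *RFF-dequantizable* for a loss if the following holds with one fixed polynomial. For every task, $B\ge1$ and $\epsilon\in(0,1)$, there are a distribution $p$ on $\Omega$, a radius $\Gamma$ and $m,D\le\operatorname{poly}(d,B,1/\epsilon)$ such that
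$$\mathcal R[f_{\rm RFF}]\le\mathcal R_B+\epsilon\tag{1}$$
with probability at least $2/3$. For QNNs, omit $B$ and replace $\mathcal R_B$ with $\inf_{f\in\mathcal Q}\mathcal R[f]$.

This is the notion of Refs. [1,6], required for all tasks. Taking $B$ to be the norm of the optimal quantum decision function recovers the bounded RKHS norm setting of Ref. [1].

## III. RFF Dequantization of Quantum Models

We first recall the conditions of Ref. [1]. Both sets assume that the optimal decision function has polynomial RKHS norm.

- **Regression** (their Prop. III.3): $1/\max_\omega p(\omega)$ and the operator norm $\|P^{-1/2}F^{1/2}\|$ are polynomial in $d$, where $P=\operatorname{diag}(p)$.
- **SVM** (their Prop. III.4): $\sum_\omega\sqrt{F_{\omega\omega}}$ is polynomial in $d$, and $p(\omega)\propto\sqrt{F_{\omega\omega}}$.

### A. Dequantization for Regression and SVM Classification

Our condition examines one section at a time and allows a small uniform error.

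**Definition III.1 (Smoothed Fourier sum).** For $f\in\mathcal T$ and $\eta\ge0$, put
$$A_\eta(f)=\min\Big\{\|g\|_A:\ g\in\mathcal T,\ \sup_{\mathcal X}|f-g|\le\eta\Big\},\qquad \Lambda(\eta)=\sup_{x\in\mathcal X}A_\eta(k_x).$$

**Theorem III.2 (Upper and lower bounds for QKs).** Every QK with a Hamiltonian encoding satisfies the following.

- **Sufficiency.** Let $B\ge1$ and $\epsilon,\delta\in(0,1)$. Put $\eta=(\epsilon/(12B))^2$ and $\Gamma=B\Lambda(\eta)/\eta$. For every $\mu$ there is a distribution $p$ on $\Omega$, independent of the labels and the loss, for which
$$D=O\big(\Gamma^2\epsilon^{-2}\log(2/\delta)\big),\qquad m=O\big(\Gamma^4\epsilon^{-2}\log(2/\delta)\big)$$
suffice for Eq. (1) to hold with probability at least $1-\delta$.
- **Necessity for regression.** Let $\mathcal X$ be full and $\eta\in(0,1)$. There is a noiseless task, with a target of RKHS norm one, on which risk at most $\eta^2/8$ requires $D>\Lambda(\eta)^2/18$.
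- **Necessity for SVM.** Under the same assumptions, there is a classification task on which risk at most $\mathcal R_1+\eta/2$ requires $D>\Lambda(\eta)/8$.

The lower bounds hold for every choice of $D$ frequencies in $\Omega$ and every choice of coefficients.

**Corollary III.3 (Exact criterion).** On full domains, the following are equivalent:

1. The QK family is RFF-dequantizable for regression.
2. It is RFF-dequantizable for SVM classification.
3. $\Lambda(\eta)\le\operatorname{poly}(d,1/\eta)$ for all $\eta\in(0,1)$.

The same equivalence holds for QNNs, with $\Lambda(\eta)$ replaced by $\sup_{f\in\mathcal Q}A_\eta(f)$.

The proofs are in App. C. There we also show that, for every distribution $p$ with full support,
$$\Lambda(\eta)\le\Lambda(0)\le\min\Big\{\|P^{-1/2}F^{1/2}\|,\ \sum_\omega\sqrt{F_{\omega\omega}}\Big\}.\tag{2}$$
Thus either set of conditions from Ref. [1] implies ours. In particular, their regression alignment condition alone implies dequantizability for both losses. We have not optimized the powers of $B/\epsilon$, and the bounds of Ref. [1] can have smaller powers when they apply.

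### B. Dequantization of Shallow Quantum Kernels

Smoothing can reduce an exponential Fourier sum to one that is independent of $d$. To state this, we measure distance by
$$s(t)=\sum_{j=1}^ds_j(t_j),\qquad s_j(\tau)=\frac1{2|\Omega_j|}\sum_{\omega\in\Omega_j}(1-\cos\omega\tau)\in[0,1].$$
If the elements of all $\Omega_j$ have modulus at most $\omega_{\max}$, then $s(t)\le\omega_{\max}^2\|t\|_2^2/4$.

**Definition III.4.** An encoding is *$\ell$-shallow* if its depth, the number of qubits per gate and the number of gates encoding each coordinate are all at most $\ell$. For $K\ge1$ and $0<c\le1$, its kernel is *$(K,c)$-localized* if
$$k(x,x+t_T)\le Ke^{-c\,s(t_T)}\qquad\text{whenever }x,\ x+t\in\mathcal X,\ T\subseteq[d].$$

Two classes of examples are the following.

- **Bounded inputs.** If $s(x-x')\le R$ on $\mathcal X$, every kernel is $(e^R,1)$-localized. For bounded $\omega_{\max}$, this gives $K=O(1)$ for normalized data, and for bounded coordinates rescaled by a bandwidth of order $d^{-1/2}$.
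- **Locally readable inputs.** A shallow kernel is localized on all of $\mathbb R^d$, with $K=1$, if each coordinate can be read from a few output qubits (Lem. D.5). Any shallow Pauli-rotation encoding acquires this property after adding one qubit in the state $R_Y(x_j)|0\rangle$ for each $j$.

**Theorem III.5 (Dimension-free dequantization).** There is a constant $C=C(\ell,c)$ such that every $\ell$-shallow, $(K,c)$-localized QK has the following properties.

- **Smoothed Fourier sum:** $\Lambda(\eta)\le(2K/\eta)^C$ for all $\eta\in(0,1)$.
- **Features and data:** for every task, either loss, $B\ge1$ and $\epsilon,\delta\in(0,1)$, Alg. 1 achieves Eq. (1) with probability at least $1-\delta$ using
$$m,D\le(2KB/\epsilon)^C\log(2/\delta).$$
- **Sampling efficiency:** given the circuit and $D$ additional unlabeled inputs, the whole procedure runs classically in time polynomial in $d$, the circuit size, $K$, $B$, $1/\epsilon$ and $1/\delta$.

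Running time counts real arithmetic operations, with the encoding Hamiltonians given by their spectral decompositions.

The proof, in App. D, views the Fourier coefficients of $t\mapsto k(x,x+t)$ as a complex quasi-probability distribution. We embed this function in a polynomial family $\Phi_{z,u}(t)$ whose value at $(z,u)=(1,i)$ is the original section. For small real $z$ and $u$, the Fourier coefficients become true probabilities. We then extrapolate from those parameters to $(1,i)$. The family is bounded independently of $d$ on the complex regions used for extrapolation, so the extrapolation weights are also independent of $d$.

## IV. Examples and Limitations

The first example separates Thm. III.5 from the earlier conditions. It also shows that no distribution chosen from the kernel alone can give the same guarantee.

**Proposition IV.1 (Data dependence is necessary).** For $d=2n$, there is a $2$-shallow, $(1,1/2)$-localized QK on $[0,2\pi)^d$ with these properties:

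- $\Lambda(0)\ge e^{\Omega(d)}$. By Eq. (2), both sets of conditions from Ref. [1] fail for every $p$.
- Let $1\le r\le n$ and $\epsilon=64^{-r}/2$. Suppose that one distribution $p$ achieves risk at most $\epsilon$, with probability at least $1/2$, on every noiseless regression task with a unit-norm target. Then
$$D\ge\frac1{4(n+1)}\binom nr.$$

At $\epsilon=1/d$, a data-independent sampler therefore needs $d^{\Omega(\log d)}$ features for this kernel. The sampler of Thm. III.5 needs polynomially many.

The second result describes the worst case without localization.

**Proposition IV.2 (General shallow kernels).** Every $\ell$-shallow QK satisfies
$$\Lambda(\eta)\le\exp\Big(O_\ell\big(\sqrt{d\log(2/\eta)}\big)\Big),\qquad 0<\eta<1.$$
There are $4$-shallow QKs on $[0,2\pi)^d$, with integer frequencies, for which $\Lambda(1/4)\ge\exp(\Omega(\sqrt d))$.

Both propositions are proved in App. E. By Thm. III.2, for $B=1$ and sufficiently small constant $\epsilon$, the worst-case number of features is $\exp(\Theta(\sqrt d))$ for both losses.

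## V. Conclusion

On a full domain, RFF dequantization is determined by the smoothed Fourier sums of the kernel's sections. For localized shallow circuits these sums are independent of the dimension, even when the exact Fourier sums are exponential. Suitable frequencies can then be sampled efficiently from the circuit and unlabeled data.

The exponent in Thm. III.5 grows rapidly with $\ell$ and $1/c$, so we do not claim that the sampler is practical as it stands. Reducing this exponent, and finding efficient samplers for deeper circuits that satisfy Cor. III.3, remain open.

# Appendix

## A. Related Work

*Dequantization via RFF.* The closest work is Ref. [1]. Sweke et al. [6] also prove lower bounds for QNN regression, for a specified sampling distribution and $L^2$ error. Thabet et al. [7] give conditions that a model must satisfy to avoid random feature approximation. Our criterion allows the best sampling distribution for each task and covers all input distributions.

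*Classical Simulation.* Improving on a line of work begun in Ref. [8], Coudron et al. [9] estimate output probabilities of constant-depth circuits to additive error in polynomial time. Shallow kernel entries can therefore already be estimated classically. Ref. [10] simulates kernels with IQP embeddings. Theorem III.5 gives a different conclusion: a Fourier predictor whose number of terms is independent of $d$. Proposition IV.2 shows that efficient evaluation does not imply this conclusion. Ref. [11] gives numerical and model-based evidence that bandwidth-tuned QKs resemble classical kernels.

*Techniques.* The connection between Fourier sums and sparse approximation of a single function is classical [12,13], and the QNN part of Cor. III.3 adapts it to the two risks. Lemma B.1 is the argument of Ref. [4], and the resolvent in Lem. C.1 is standard in kernel theory [14]. Lemma D.3 uses the Dobrushin–Shearer induction for polymer models [15] and Taylor truncation as in Refs. [16,17]. The logarithmic change of variable in App. D.4 is Barvinok's [16], and recovering a quantity from noisier versions of it is the idea of zero-noise extrapolation [18]. Appendix E uses a dimension argument in the spirit of Ref. [13] and the selector construction of Ref. [21].

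## B. Background

**Lemma B.1 (RFF guarantee).** Let $\Gamma\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose that $g\in\mathcal T$ satisfies $|\hat g(\omega)|\le\Gamma p(\omega)$ for all $\omega$, and that $\|f-g\|_{L^2(\mu)}\le\epsilon/12$. With $D$ and $m$ as in Thm. III.2, Alg. 1 gives $\mathcal R[f_{\rm RFF}]\le\mathcal R[f]+\epsilon$ with probability at least $1-\delta$. An optimization error of $\epsilon/4$ is allowed.

*Proof.* The function
$$h(x)=\frac1D\sum_{l=1}^D\frac{\operatorname{Re}(\hat g(\omega_l)e^{i\omega_l\cdot x})}{p(\omega_l)}$$
is feasible for Alg. 1. Its summands are independent, have mean $g$ and are bounded by $\Gamma$. Hence $\mathbb E\|h-g\|_{L^2(\mu)}\le\Gamma/\sqrt D$. Changing one frequency changes this norm by at most $2\Gamma/D$. McDiarmid's inequality therefore gives $\|h-f\|_{L^2(\mu)}\le\epsilon/6$ with probability at least $1-\delta/2$.

On this event, some feasible function has risk at most $\mathcal R[f]+\epsilon/2$. For the hinge loss, use $h$ and the Lipschitz property. For the square loss with $\mathcal R[f]\le1$, use $\sqrt{\mathcal R[h]}\le\sqrt{\mathcal R[f]}+\epsilon/6$. If $\mathcal R[f]>1$, use the zero function.

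The feasible class is bounded by $2\Gamma$ and has Rademacher complexity at most $2\Gamma/\sqrt m$. On this range both losses are $O(\Gamma)$-Lipschitz and $O(\Gamma^2)$-bounded. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta/2$ the empirical and true risks differ uniformly by
$$O\big(\Gamma^2\sqrt{\log(2/\delta)/m}\big)\le\epsilon/8.$$
The total excess risk is at most $\epsilon/2+2\epsilon/8+\epsilon/4=\epsilon$. ∎

**Lemma B.2 (Extrapolation).** Let $|\zeta|=\rho<1$, $0<\tau\le(1-\rho)/4$ and $N\ge1$. Put $\zeta_l=l\tau/N$ for $0\le l\le N$. There are weights $\alpha_l$ with $\sum_l|\alpha_l|\le(2e/\tau)^N$ such that
$$\Big|h(\zeta)-\sum_l\alpha_lh(\zeta_l)\Big|\le\frac1{1-\rho}\Big(\frac{\rho+\tau}{1-\tau}\Big)^{N+1}\max_{|w|=1}|h(w)|$$
for every $h$ holomorphic near the closed unit disc. The ratio $(\rho+\tau)/(1-\tau)$ is less than one.

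*Proof.* Take the Lagrange weights $\alpha_l=\prod_{j\ne l}(\zeta-\zeta_j)/(\zeta_l-\zeta_j)$. Since $|\zeta-\zeta_j|\le1$,
$$\sum_l|\alpha_l|\le\sum_l\frac{(N/\tau)^N}{l!(N-l)!}\le(2e/\tau)^N.$$
Hermite's formula writes the interpolation error as
$$\frac1{2\pi i}\oint_{|w|=1}\frac{h(w)}{w-\zeta}\prod_{l=0}^N\frac{\zeta-\zeta_l}{w-\zeta_l}\,dw.$$
Bounding each factor proves the claim. ∎

## C. Proof of the Exact Criterion

### 1. Sufficiency

The following lemma turns approximations of the sections into approximations of the whole RKHS ball.

**Lemma C.1.** Suppose that functions $g_x\in\mathcal T$ and distributions $p_x$ on $\Omega$ depend measurably on $x\in\mathcal X$ and satisfy
$$\sup_{\mathcal X}|g_x-k_x|\le\eta,\qquad|\hat g_x(\omega)|\le\Lambda_*p_x(\omega),\tag{3}$$
where $\eta>0$. Put $p=\int p_x\,d\mu(x)$. For every $f$ with $\|f\|_k\le B$, there is $g\in\mathcal T$ with
$$\|f-g\|_{L^2(\mu)}\le B\sqrt\eta,\qquad|\hat g(\omega)|\le(B\Lambda_*/\eta)\,p(\omega).$$

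*Proof.* On the finite-dimensional RKHS, define $\Sigma v=\int v(x)k_x\,d\mu(x)$. This operator is positive semidefinite, with $\langle v,\Sigma v\rangle_k=\|v\|_{L^2(\mu)}^2$. Put $v=(\Sigma+\eta)^{-1}f$. Then
$$\sup_{\mathcal X}|v|\le\|v\|_k\le\frac B\eta,\qquad\|v\|_{L^2(\mu)}=\|\Sigma^{1/2}(\Sigma+\eta)^{-1}f\|_k\le\frac B{2\sqrt\eta}.$$
Set $g=\int v(x)g_x\,d\mu(x)$. The first estimate gives the bound on $\hat g$. Moreover,
$$f-g=\eta v+\int v(x)(k_x-g_x)\,d\mu(x).$$
Each of the two terms has $L^2(\mu)$ norm at most $\eta\|v\|_{L^2(\mu)}\le B\sqrt\eta/2$. ∎

For each $x$, consider the set of $g\in\mathcal T$ with $\|g\|_A\le\Lambda(\eta)$ and $\sup_{\mathcal X}|g-k_x|\le\eta$. These are nonempty subsets of a fixed compact set, and their graph is closed. They therefore admit a Borel selection $g_x$.

Since $g_x(x)\ge1-\eta$, we have $\|g_x\|_A\ge1-\eta$. In particular $\Gamma\ge1$. With $p_x=|\hat g_x|/\|g_x\|_A$, Eq. (3) holds for $\Lambda_*=\Lambda(\eta)$. As $B\sqrt\eta=\epsilon/12$, Lems. C.1 and B.1 prove sufficiency in Thm. III.2. ∎

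### 2. Necessity

Put $L=\Lambda(\eta)/2$ and choose a section $f$ with $A_\eta(f)>L$. Let $\nu$ range over the functionals
$$\nu(g)=\sum_i\lambda_iy_ig(x_i),$$
where $(\lambda_i)$ is a finitely supported distribution on points $(x_i,y_i)\in\mathcal X\times\{\pm1\}$. These functionals form a convex set, and $\sup_\nu\nu(g)=\sup_{\mathcal X}|g|$. Hence
$$\min_{\|g\|_A\le L}\sup_\nu\nu(f-g)>\eta.$$
The ball is compact and convex. The minimax theorem thus supplies one $\nu$ with
$$\nu(f)>\eta+L\alpha,\qquad\alpha:=\max_{\|g\|_A\le1}\nu(g).\tag{4}$$
Since $0<\nu(f)\le1$, we have $0<L\alpha<1$.

Let $g$ be any linear combination of sines and cosines at $D$ frequencies in $\Omega$. It has at most $2D$ nonzero Fourier coefficients. Orthonormality under $\mu_0$ gives
$$\|g\|_A\le\sqrt{2D}\,\|g\|_{L^2(\mu_0)},\qquad\|g\|_A\le2D\,\|g\|_{L^1(\mu_0)}.\tag{5}$$

*Regression.* Draw $x$ from $\frac12\sum_i\lambda_i\delta_{x_i}+\frac12\mu_0$ and set $y=f(x)$. If $\mathcal R[g]\le\eta^2/8$, then $g-f$ has $L^2$ norm at most $\eta/2$ under each component of the mixture. The first component and Eq. (4) give $\nu(g)>L\alpha$, so $\|g\|_A>L$. The second gives $\|g\|_{L^2(\mu_0)}\le3/2$. By Eq. (5), $D>2L^2/9=\Lambda(\eta)^2/18$.

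*SVM.* With probability $1/2$, draw $(x_i,y_i)$ according to $(\lambda_i)$. Otherwise draw $x\sim\mu_0$ with an independent uniform label. Since $|f|\le1$,
$$\mathcal R_1\le\mathcal R[f]=1-\nu(f)/2<1-\eta/2-L\alpha/2.$$
For a uniform label, the expected hinge loss of $g$ at $x$ is $\max\{1,(1+|g(x)|)/2\}$. Put $v=\|g\|_{L^1(\mu_0)}$. Jensen's inequality and Eq. (5) give
$$\mathcal R[g]\ge\tfrac12\big(1-2D\alpha v+\max\{1,(1+v)/2\}\big).$$
If $D\le L/4$, then $2D\alpha<1/2$, and the right side is minimized at $v=1$. Therefore
$$\mathcal R[g]\ge1-L\alpha/4>\mathcal R_1+\eta/2.$$
This completes the proof of Thm. III.2. ∎

### 3. Consequences

*Proof of Cor. III.3.* The QK statement follows directly from Thm. III.2. The necessity proof used only that $f\in\mathcal T$, that $|f|\le1$ and that $f$ belongs to the comparison class. It therefore applies to QNNs.

For QNN sufficiency, choose $f\in\mathcal Q$ within $\epsilon/2$ of the optimal risk, and let $g$ attain $A_{\epsilon/24}(f)$. Apply Lem. B.1 at accuracy $\epsilon/2$, with $\Gamma=\max\{1,\|g\|_A\}$ and $p\propto|\hat g|$. If $g=0$, any $p$ works. ∎

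*Proof of Eq. (2).* The coefficient vector of $k_x$ is $Fv$, where $v_\nu=e^{-i\nu\cdot x}$ and $v^\dagger Fv=k(x,x)=1$. Cauchy–Schwarz gives both $|(Fv)_\omega|\le\sqrt{F_{\omega\omega}}$ and
$$\|Fv\|_1\le\|P^{-1/2}Fv\|_2\le\|P^{-1/2}F^{1/2}\|.\qquad∎$$

## D. Dequantization of Localized Shallow Kernels

We prove Thm. III.5 by constructing $g_x$ and $p_x$ that satisfy Eq. (3). Fix $x\in\mathcal X$. The constants $M,\Delta,C_0,C_1,z_0$ below depend only on $\ell$. Here $M$ is an upper bound on every $|\Omega_j|$. We abbreviate $s_j=s_j(t_j)$ and $s=s(t)$.

### 1. Local structure

Let gate $a$ encode coordinate $j(a)$ with Hamiltonian $H_a$. Subtracting an eigenvalue from $H_a$ changes only a global phase. We may therefore assume that its spectrum lies in $\Omega_{j(a)}$. Moving the perturbations to the input of the circuit gives the ordered product
$$V(t):=U(x)^\dagger U(x+t)=\prod_ae^{it_{j(a)}\tilde H_a}.$$
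Here $\tilde H_a$ is $H_a$ conjugated by the preceding gates of $U(x)$. It is supported on the backward light cone of gate $a$, and
$$\|e^{it_{j(a)}\tilde H_a}-I\|\le2\sqrt{Ms_{j(a)}}.\tag{6}$$

Let $Q_j$ be the union of the light cones of the gates encoding $x_j$. Join distinct coordinates $i,j$ when $Q_i\cap Q_j\ne\emptyset$. Forward and backward light cones have bounded size, so this graph has degree at most a constant $\Delta$. Write $\operatorname{comp}(S)$ for the connected components of the subgraph induced by $S$.

Put $\kappa_T(t)=k(x,x+t_T)=|\langle0|V(t_T)|0\rangle|^2$. Different components act on disjoint qubits of a product state, so
$$\kappa_T=\prod_{\gamma\in\operatorname{comp}(T)}\kappa_\gamma.\tag{7}$$

Define a symmetric reference distribution on $\Omega_j$ by
$$\pi_j(\omega)=\tfrac12\mathbf 1[\omega=0]+\frac1{2|\Omega_j|}.$$
Its characteristic function is $G_j=1-s_j$. Write $\pi_S$, $G_S$ and $\Omega_S$ for the products over $j\in S$, and set
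$$W_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\kappa_T\,G_{S\setminus T}.\tag{8}$$

**Lemma D.1.** These real functions have the following properties.

1. $W_S=\prod_{\gamma\in\operatorname{comp}(S)}W_\gamma$.
2. $|W_S|\le\prod_{j\in S}(C_0\sqrt{s_j})$ and $|W_{\{j\}}|\le C_0s_j$.
3. One can write $W_S(t)=\sum_{\omega\in\Omega_S}\pi_S(\omega)w_S(\omega)e^{i\omega\cdot t_S}$, where $|w_S|\le(4M)^{|S|}$ and $\sum_{\omega_j}\pi_j(\omega_j)w_S(\omega)=0$ for each $j\in S$.

*Proof.* Part 1 follows from Eqs. (7) and (8).

For part 2, write conjugation by $e^{it_{j(a)}\tilde H_a}$ as $\mathrm{id}+\mathcal D_a$. By Eq. (6), the induced trace norm of $\mathcal D_a$ is at most $4\sqrt{Ms_{j(a)}}$. Expanding the product of channels gives
$$\kappa_T=\sum_{E:\,j(E)\subseteq T}\tau_E,\qquad\tau_E=\langle0|\Big(\prod_{a\in E}\mathcal D_a\Big)(|0\rangle\langle0|)\,|0\rangle,$$
where $E$ ranges over sets of encoding gates. Substituting into Eq. (8) and summing over $T$ yields
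$$W_S=\sum_{E:\,j(E)\subseteq S}\tau_E\prod_{j\in S\setminus j(E)}s_j.$$
It follows that
$$|W_S|\le\prod_{j\in S}\Big(s_j+(1+4\sqrt{Ms_j})^\ell-1\Big).$$
Since $s_j\le1$, this proves the first bound. For the second, note that $W_{\{j\}}=s_j-(1-\kappa_{\{j\}})$ and
$$0\le1-\kappa_{\{j\}}\le\|(V(t_{\{j\}})-I)|0\rangle\|^2\le4M\ell^2s_j.$$

For part 3, each of the $2^{|S|}$ terms in Eq. (8) has frequencies in $\Omega_S$ and is bounded by one on $\mathbb R^d$. Its Fourier coefficients are thus bounded by one, while $\pi_S\ge(2M)^{-|S|}$. Finally, if $t_j=0$, the terms indexed by $T$ and $T\cup\{j\}$ cancel for each $T\subseteq S\setminus\{j\}$. So $W_S$ vanishes when $t_j=0$, which is the stated identity for $w_S$. ∎

### 2. A two-parameter family

Let $W^{\rm e}_\gamma$ and $W^{\rm o}_\gamma$ be the even and odd parts of $W_\gamma$ under $t\mapsto-t$. For $z,u\in\mathbb C$, define
$$\Phi_{z,u}(t)=\sum_{S\subseteq[d]}z^{|S|}\,G_{[d]\setminus S}\prod_{\gamma\in\operatorname{comp}(S)}\big(W^{\rm e}_\gamma-iuW^{\rm o}_\gamma\big).\tag{9}$$
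At $u=i$ the product equals $W_S$. Inserting Eq. (8) gives
$$\Phi_{z,i}(t)=\sum_{T\subseteq[d]}z^{|T|}(1-z)^{d-|T|}\kappa_T\,G_{[d]\setminus T}.\tag{10}$$
In particular, $\Phi_{1,i}(t)=k(x,x+t)$.

**Lemma D.2 (Growth).** There is $C_1\ge1$ such that, for $|z|,|u|\le2$ and all $t\in\mathbb R^d$,
$$|\Phi_{z,u}(t)|\le\exp\big((C_1|z|-1)s\big).$$

*Proof.* Call a vertex together with any subset of its neighbors a *star*. For a star $\sigma$, put
$$b_\sigma=(3C_0|z|)^{|\sigma|}\sum_{j\in\sigma}s_j.$$
A connected set with at least two vertices can be partitioned into stars with at least two vertices each: take the components of a minimal edge cover. For each such star, $\prod_{j\in\sigma}\sqrt{s_j}\le\sum_{j\in\sigma}s_j$. A singleton component is treated as its own star.

The bounds in Lem. D.1(2) are even in $t$, so they also hold for $W^{\rm e}_\gamma$ and $W^{\rm o}_\gamma$. Use the second bound for singletons and the first for larger components. In both cases,
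$$|z|^{|\gamma|}\,|W^{\rm e}_\gamma-iuW^{\rm o}_\gamma|\le\prod_{\sigma\text{ in the partition of }\gamma}b_\sigma.$$
Fix one such partition for each $S$. Distinct sets $S$ give distinct families of stars. Also, $0\le G_{[d]\setminus S}\le e^{-s}e^{|S|}$. Therefore
$$|\Phi_{z,u}|\le e^{-s}\prod_\sigma(1+e^{|\sigma|}b_\sigma)\le\exp\Big(-s+\sum_js_j\sum_{\sigma\ni j}(3eC_0|z|)^{|\sigma|}\Big).$$
Each vertex lies in at most $(\Delta+1)2^\Delta$ stars, whose sizes are between $1$ and $\Delta+1$. For $|z|\le2$, the inner sum is thus at most $C_1|z|$. ∎

**Lemma D.3 (Positivity and sampling).** There is $z_0\in(0,1/C_1]$ such that, for $z\in[0,z_0]$ and $u\in[0,1]$, the function $\Phi_{z,u}$ is the characteristic function of a probability distribution $\pi_{z,u}$ on $\Omega$. This distribution can be sampled to total variation error $\delta'$ in time $\operatorname{poly}(d,1/\delta')$.

*Proof.* Since $W_\gamma$ is real and $\pi_\gamma$ is symmetric, $w_\gamma(-\omega)=\overline{w_\gamma(\omega)}$. The Fourier coefficients of $W^{\rm e}_\gamma-iuW^{\rm o}_\gamma$ are therefore $\pi_\gamma(\operatorname{Re}w_\gamma+u\operatorname{Im}w_\gamma)$.

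Fix $\omega\in\Omega$ and $u\in[0,1]$. For $J\subseteq[d]$, put
$$v_\gamma=z^{|\gamma|}(\operatorname{Re}w_\gamma+u\operatorname{Im}w_\gamma)(\omega_\gamma),\qquad Z(J)=\sum_{S\subseteq J}\prod_{\gamma\in\operatorname{comp}(S)}v_\gamma.$$
The coefficient of $\Phi_{z,u}$ at $\omega$ is $\pi_{[d]}(\omega)Z([d])$, and $|v_\gamma|\le(8M|z|)^{|\gamma|}$. Choose $z_0\le1/C_1$ so that
$$16Mz_0\,2^{\Delta+1}(\Delta+1)^2\le1/3.$$

*Positivity.* We claim that, for complex $|z|\le2z_0$, every $Z(J)$ is nonzero and
$$r(J,j):=\frac{Z(J)}{Z(J\setminus\{j\})}\quad\text{satisfies}\quad|r(J,j)-1|\le\tfrac12\qquad(j\in J).$$
We induct on $|J|$, starting from $Z(\emptyset)=1$. Let $N[\gamma]$ consist of $\gamma$ and its neighbors. Separating the component that contains $j$ gives
$$r(J,j)=1+\sum_{\substack{j\in\gamma\subseteq J\\ \gamma\text{ connected}}}v_\gamma\,\frac{Z(J\setminus N[\gamma])}{Z(J\setminus\{j\})}.\tag{11}$$
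The quotient is a product of at most $(\Delta+1)|\gamma|$ factors $1/r(J',j')$ with $|J'|<|J|$. By induction, each factor has modulus at most two.

At most $(\Delta+1)^{2n}$ connected sets of size $n$ contain $j$, since each is traced by a walk around a spanning tree. The sum in Eq. (11) therefore has modulus at most $\sum_{n\ge1}3^{-n}=1/2$. This proves the claim. For real $z$, all ratios are real and positive, so $Z(J)>0$.

*Marginals.* Lemma D.1(3) gives $\sum_{\omega_j}\pi_j(\omega_j)Z([j])=Z([j-1])$. Hence the coefficients sum to one. Moreover, the conditional law of $\omega_j$ given $\omega_1,\dots,\omega_{j-1}$ is $\pi_j(\omega_j)\,r([j],j)$.

*Computation.* As a function of $z$, each ratio is holomorphic and bounded by $3/2$ on $|z|\le2z_0$. By Cauchy's estimate, its Taylor polynomial of degree $h$ has error at most $\frac32\,2^{-h}$ on $|z|\le z_0$.

We compute this polynomial recursively from Eq. (11). Only sets with $|\gamma|\le h$ contribute, and they can be enumerated by the walks above. Each requires $O(|\gamma|)$ further ratios to degree $h-|\gamma|$. These have constant term one and can be inverted as power series. The value $w_\gamma$ is obtained in time $2^{O(|\gamma|)}$ by expanding $O(|\gamma|)$ gates on $O(|\gamma|)$ qubits into spectral projectors. The cost thus satisfies
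$$T(h)\le\sum_{n=1}^h2^{O(n)}\big(T(h-n)+\operatorname{poly}(d,h)\big),$$
which gives $T(h)\le2^{O(h)}\operatorname{poly}(d)$.

Sample the coordinates in order from the renormalized approximate conditionals. The total variation error is $O(d\,2^{-h})$, so $h=O(\log(2d/\delta'))$ suffices. ∎

### 3. A dimension-free complex neighborhood

The next lemma is the only step that uses localization.

**Lemma D.4.** There is $\theta=\theta(\ell,c)>0$ such that $|\Phi_{z,i}(t)|\le K$ whenever $x+t\in\mathcal X$ and $z$ is within distance $2\theta$ of $[0,1]$.

*Proof.* We have $0\le\kappa_T\le Ke^{-c\,s(t_T)}$ and $0\le G_j\le e^{-cs_j}$. Equation (10) therefore gives $|\Phi_{z,i}(t)|\le Ke^{-cs}$ for $z\in[0,1]$.

Substitute $z=\frac12+\frac14(w+w^{-1})$. The circle $|w|=1$ maps onto $[0,1]$. On $|w|=2$ we have $|z|\le2$, so Lem. D.2 gives the bound $e^{2C_1s}$. By Hadamard's three-circles theorem, for $|w|=2^\tau$ with $0\le\tau\le1$,
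$$|\Phi_{z,i}(t)|\le(Ke^{-cs})^{1-\tau}e^{2C_1s\tau}.$$
This is at most $K$ when $\tau\le c/(c+2C_1)$. The corresponding annulus maps onto a filled ellipse that contains $[0,1]$ in its interior and depends only on $\ell$ and $c$. ∎

### 4. Proof of Theorem III.5

In this subsection, implicit constants depend only on $\ell$ and $c$. Let $x+t\in\mathcal X$.

*Extrapolation in $z$.* Put $\lambda=1-e^{-1-1/\theta}$ and $\varphi(\zeta)=-\theta\log(1-\lambda\zeta)$. On the closed unit disc,
$$-\theta\log2\le\operatorname{Re}\varphi\le1+\theta,\qquad|\operatorname{Im}\varphi|\le\pi\theta/2.$$
The image thus lies within distance $2\theta$ of $[0,1]$. Also, $\varphi(0)=0$, and $\varphi(\rho)=1$ for $\rho=(1-e^{-1/\theta})/\lambda<1$.

Choose $0<\tau\le(1-\rho)/4$ with $\varphi(\tau)\le z_0$. Apply Lem. B.2 to $\zeta\mapsto\Phi_{\varphi(\zeta),i}(t)$, which is bounded by $K$ by Lem. D.4. With $N=O(\log(2K/\eta))$, we obtain nodes $z_l'=\varphi(l\tau/N)\in[0,z_0]$ and weights $\alpha_l$ such that
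$$\Big|k(x,x+t)-\sum_{l=0}^N\alpha_l\Phi_{z'_l,i}(t)\Big|\le\frac\eta2,\qquad\sum_l|\alpha_l|\le(2K/\eta)^{O(1)}.$$

*Extrapolation in $u$.* Since $z'_l\le1/C_1$, Lem. D.2 bounds $\zeta\mapsto\Phi_{z'_l,2\zeta}(t)$ by one on the unit disc. Apply Lem. B.2 at $\zeta=i/2$ with $\tau=1/8$. This gives nodes $u_{l'}\in[0,1/4]$ and weights $\alpha'_{l'}$ with
$$\Big|\Phi_{z'_l,i}(t)-\sum_{l'=0}^{N'}\alpha'_{l'}\Phi_{z'_l,u_{l'}}(t)\Big|\le2(5/7)^{N'+1},\qquad\sum_{l'}|\alpha'_{l'}|\le(16e)^{N'}.$$
Choose $N'=O(\log(2K/\eta))$ so that this error, multiplied by $\sum_l|\alpha_l|$, is at most $\eta/2$. None of the nodes or weights depends on $x$, $t$ or $d$.

*The approximant.* Define
$$g_x(x')=\operatorname{Re}\sum_{l,l'}\alpha_l\alpha'_{l'}\,\Phi_{z'_l,u_{l'}}(x'-x).$$
Then $g_x\in\mathcal T$ and $\sup_{\mathcal X}|g_x-k_x|\le\eta$.

Let $p_x$ be the following distribution: choose $(l,l')$ uniformly, draw $\omega\sim\pi_{z'_l,u_{l'}}$, and multiply $\omega$ by a uniform sign. By Lem. D.3, Eq. (3) holds with
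$$\Lambda_*=(N+1)(N'+1)\sum_l|\alpha_l|\sum_{l'}|\alpha'_{l'}|\le(2K/\eta)^{O(1)}.$$
Summing over $\omega$ gives $\Lambda(\eta)\le\Lambda_*$, which is the first assertion.

*Learning.* Both $g_x$ and $p_x$ are continuous in $x$. Apply Lems. C.1 and B.1 with $\eta=(\epsilon/(12B))^2$, $\Gamma=B\Lambda_*/\eta$ and failure probability $\delta/2$. This proves the second assertion.

To sample from $p=\int p_x\,d\mu(x)$, take a fresh unlabeled input $x$ and use Lem. D.3 with $\delta'=\delta/(2D)$. Over all $D$ draws, this adds at most $\delta/2$ to the failure probability. Finally, Alg. 1 is a convex problem over a box and can be solved to error $\epsilon/4$ in polynomial time. This proves the third assertion. ∎

### 5. A test for localization

**Lemma D.5.** Let the encoding be $\ell$-shallow. Suppose that each $j$ has a set $R_j$ of at most $\ell$ output qubits, and that each qubit lies in at most $\ell$ of these sets. Suppose also that, for some $b>0$ and all $x,x'\in\mathbb R^d$, the two reduced states on $R_j$ have squared trace distance at least $b\,s_j(x_j-x'_j)$. Then the kernel is $(1,c)$-localized on $\mathbb R^d$, with $c$ depending only on $b$ and $\ell$.

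*Proof.* Color $[d]$ with $\chi=O_\ell(1)$ colors so that sets $R_j$ of the same color have disjoint backward light cones. The reduced state on a color class is then a product state. Squared fidelity does not decrease under partial trace, is multiplicative, and is at most one minus the squared trace distance. Hence $k(x,x')\le\prod_{j\in J}(1-bs_j)$ for every color class $J$. Some class has $\sum_{j\in J}s_j\ge s/\chi$, so we may take $c=\min\{1,b/\chi\}$. ∎

For an added qubit in the state $R_Y(x_j)|0\rangle$, the squared trace distance is $\sin^2(t_j/2)$. For integer frequencies, $s_j\le\omega_{\max}^2\sin^2(t_j/2)$. This verifies the example in Sec. III B.

## E. Proofs for the Examples and Limitations

We use the convention $R_P(a)=e^{-iaP/2}$ for a Pauli matrix $P$.

### 1. Proof of Proposition IV.1

Encode $(a,b)\in\mathbb R^n\times\mathbb R^n$ as
$$\bigotimes_{j=1}^n\Big(R_Y(a_j)|0\rangle\otimes R_Y(b_j)|0\rangle\otimes R_Z(b_j)R_Y(a_j)|0\rangle\Big).$$
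Every $\Omega_j$ equals $\{-2,\dots,2\}$, so $s_j\le2\sin^2(t_j/2)$. The first two qubits of each block give
$$k(x,x+t)\le\prod_{j=1}^{2n}\cos^2(t_j/2)\le e^{-s(t)/2}.$$
Thus the kernel is $(1,1/2)$-localized.

*Exact Fourier sum.* Consider the section at $a_j=\pi/4$, $b_j=0$. It is a product of $n$ copies of
$$\kappa(\alpha,\beta)=\cos^2\frac\alpha2\,\cos^2\frac\beta2\cdot\frac{1+\cos\frac\pi4\cos(\frac\pi4+\alpha)+\sin\frac\pi4\sin(\frac\pi4+\alpha)\cos\beta}2,$$
where $(\alpha,\beta)$ is the displacement. If $\|\kappa\|_A$ equaled $\kappa(0)=1$, all its coefficients would be nonnegative, and the real function $\kappa$ would be even. But $\kappa(\pi/4,\pi/2)\ne\kappa(-\pi/4,-\pi/2)$. Hence $\|\kappa\|_A>1$ and $\Lambda(0)\ge\|\kappa\|_A^n$.

*Data-independent sampling.* For $\xi\in\{\pm1\}^n$, put $a^\xi_j=(1-\xi_j)\pi/4$. Task $\xi$ draws a uniform $r$-element subset $T\subseteq[n]$ and uses the input $(a^\xi,\frac\pi2\mathbf 1_T)$. Its target is the section at $(a^\xi,0)$, which takes the value
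$$f_\xi(T)=\prod_{j\in T}\frac{3+\xi_j}8.$$

Draw $n+1$ independent batches of $D$ frequencies from $p$. For each task, the probability that no batch spans a function of risk at most $\epsilon$ is at most $2^{-n-1}$. Some outcome therefore works for all $2^n$ tasks at once. Fix that outcome.

Changing $a^\xi$ changes only the phases of the features. As functions of $T$, all features thus lie in one subspace $E\subseteq\mathbb R^N$ that is independent of $\xi$. Here $N=\binom nr$ and $\dim E\le2(n+1)D$. Let $\Pi$ be the orthogonal projection onto $E^\perp$.

Expand the vector $f_\xi$ in the monomials $\prod_{j\in S}\xi_j$. For $|S|=r$, the coefficient is $8^{-r}e_S$, where $e_S$ is a standard basis vector. By Parseval's identity,
$$\epsilon\ge\frac1N\mathbb E_\xi\|\Pi f_\xi\|_2^2\ge\frac{64^{-r}}N\sum_{|S|=r}\|\Pi e_S\|_2^2=64^{-r}\Big(1-\frac{\dim E}N\Big).$$
Hence $\dim E\ge N/2$, which gives the bound on $D$. ∎

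### 2. Proof of Proposition IV.2

We use two known facts about the indicator of the all-zero string in $\{0,1\}^n$.

- It has a uniform $\eta$-approximation of degree $\min\{n,O(\sqrt{n\log(2/\eta)})\}$ [19]. By symmetrization, this can be taken to be a polynomial in the Hamming weight.
- Every uniform $1/3$-approximation has degree $\Omega(\sqrt n)$ [20].

*Upper bound.* Fix $x$ and use $V(t)$ and $Q_j$ from App. D.1. Let $\hat N=\sum_q|1\rangle\langle1|_q$, summed over the $n=O_\ell(d)$ qubits of $\bigcup_jQ_j$. Then $k(x,x+t)$ is the probability that $\hat N=0$ in the state $V(t)|0\rangle$. Let $h$ be the univariate polynomial from the first fact, of degree at most $r$ with $1\le r\le n$. The function
$$g(x+t)=\langle0|V(t)^\dagger h(\hat N)V(t)|0\rangle$$
is the expectation of a fixed observable in the encoded state, so it belongs to $\mathcal T$. It is uniformly within $\eta$ of $k_x$.

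Interpolate $v\mapsto h(nv)$ at the points $l\lfloor n/r\rfloor/n$, $0\le l\le r$. These lie in $[0,1]$ with spacing at least $1/(2r)$, and the values there have modulus at most two. By Lagrange's formula, the absolute values of the coefficients sum to at most
$$2\sum_{l=0}^r\frac{2^r(2r)^r}{l!(r-l)!}\le2(8e)^r.$$

Each power $(\hat N/n)^l$ is an average of products of at most $l$ single-qubit projectors. By the light cone bound, the expectation of such a product depends on $O_\ell(l)$ coordinates. It is bounded by one, so its Fourier sum is at most $M^{O_\ell(l)}$. Hence $\|g\|_A\le e^{O_\ell(r)}$.

*Lower bound.* Take $d=3n$ and use $n$ blocks of four qubits. In each block, apply three layers:

1. Apply $R_X$ to the first three qubits, with the block's three coordinates as angles.
2. Apply the fixed gate $|b_0,b_1,b_2,b_3\rangle\mapsto|b_0,b_1,b_2,b_3\oplus b_{1+b_0}\rangle$.
3. Undo the rotations of the first layer.

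Identify $\{0,\pi\}$ with $\{0,1\}$. On these inputs, a block outputs $|0,0,0,b_{1+b_0}\rangle$ up to a phase. So $k_0$ is the indicator that all $n$ selected bits are zero.

Let $g\in\mathcal T$ be uniformly within $1/4$ of $k_0$. The frequencies are integers. On $\{0,\pi\}^d$, therefore, $g$ is a combination of parity functions whose absolute coefficients sum to at most $\|g\|_A$.

Prescribe the selected bits, written as signs $\xi\in\{\pm1\}^n$. Average $g$ over uniform selector bits $b_0$ and uniform unselected bits. The result is a polynomial in $\xi$ that is within $1/4$ of the all-zero indicator.

In block $j$, a parity averages to $1$, to $0$ or to $\pm\xi_j/2$. The terms of degree greater than $r$ thus have total weight at most $2^{-r}\|g\|_A$. Removing them for $r=\lceil\log_2(12\|g\|_A)\rceil$ leaves a $1/3$-approximation of degree at most $r$. The second fact gives $r=\Omega(\sqrt n)$, and hence $\Lambda(1/4)\ge\exp(\Omega(\sqrt d))$. ∎
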